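# On the selection of equilibria by random demand in an electricity spot market model

Claude

*Autonomous unpublished manuscript*

**Abstract.** If generators bid both linear and quadratic cost coefficients, the interior solutions of the spot market model of Henrion and Römisch form a continuum. We ask which of them survive when the demand becomes slightly random. Uncongested noise in the total demand leaves at most one, the linear supply function equilibrium of Klemperer and Meyer. We show that with rare congestion every one of them can be selected, provided that the network is connected, has $N\ge3$ nodes, is not a star, and has capacities exceeding the nominal total demand. Moving a small probability $\varepsilon$ to at most $3N-1$ scenarios, which involve negative net demands, produces a strict Nash equilibrium within $O(\varepsilon)$ of the prescribed point. It is the only solution in a neighborhood independent of $\varepsilon$ (Theorem 4.2). On compact sets of positive bids, we also bound the distance to the Klemperer–Meyer equilibrium in terms of a ratio of congestion probability to demand variance, and show that the order of the bound is attained. For nonnegative demands we derive a restriction on the selectable points.

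**Keywords:** Electricity markets, EPEC, random demand, supply function equilibrium, equilibrium selection, congestion, stability.

## 1 Introduction

In [7], R. Henrion and W. Römisch introduced the following stochastic equilibrium problem with equilibrium constraints. Generator $i$ is located at node $i$ of a network with incidence matrix $B$. It has true costs $\gamma_iq_i+\delta_iq_i^2$ and bids the costs $\alpha_iq_i+\beta_iq_i^2$. After the demand $d\in\mathbb R^N$ has been drawn from a distribution $P$, an independent system operator (ISO) minimizes the sum of the bid costs over
$$G(d):=\{(q,y)\mid q+By\ge d,\ 0\le q\le\hat q,\ -\hat y\le y\le\hat y\},$$
which is assumed to be nonempty almost surely. Each generator is paid its marginal bid. With $q$ denoting the ISO's dispatch, the generators solve
$$\max_{\alpha_i,\beta_i>0}\ \mathbb E\big[(\alpha_i-\gamma_i)q_i+(2\beta_i-\delta_i)q_i^2\big]\qquad(i=1,\dots,N).\tag{SEPEC}$$
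Positivity of the bids, which [7] requires of interior solutions, is here part of the strategy sets. A vector of bids is a *solution* if each bid is a global maximizer given the others. It is *strict* if these maximizers are unique, and it is a *local solution* if each bid is a local maximizer.

For deterministic demand, it is observed in [7], following Hu and Ralph [10], that the stationary points form a continuum. For this reason the analysis of random demand in [7] fixes $\beta=\delta$. One may ask instead whether randomness removes the continuum by itself, and which of its points remain. Without congestion the answer is known. It goes back to Klemperer and Meyer [11], and to [5, 2] for asymmetric firms. In the present setting it reads as follows.

**Theorem 1.1** *Let the network be connected and $N\ge3$. Suppose that at a local solution of (SEPEC) the bounds on $q$ and $y$ are almost surely inactive, and that the total demand is not almost surely constant. Then $\alpha=\gamma$, and $\beta$ is the unique positive solution of $\beta_i=\delta_i+\big(\sum_{j\ne i}1/\beta_j\big)^{-1}$, $i=1,\dots,N$.*

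Since this point does not depend on $P$, it appears to be the distinguished member of the continuum. We show that it loses this status once congestion has positive probability, however small. Assume that all capacities exceed the nominal total demand. If the network is not a star, then *every* interior solution of the deterministic problem is a limit of strict, locally unique solutions under vanishing perturbations of the demand (Theorem 4.2). On stars we obtain this for local solutions only.

Two further results delimit the phenomenon. Theorem 4.3 is a quantitative version of Theorem 1.1, which it contains as a special case. It shows that, on compact sets of positive bids, the classical selection prevails if the probability of congestion is small *relative to the variance* of the uncongested demand. Proposition 4.5 shows that the negative net demands in our construction, which may be read as non-dispatchable infeed, have a real effect. With nonnegative demands and nondegenerate uncongested noise, the solution with $\beta=\delta$ is never selected.

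Supply function equilibria in congested networks are studied in [13, 9], and the influence of the bid parametrization in [1]. The M-stationary points of a related network model are analyzed in [6]. The argument of [11] has recently been extended to input-output networks [3]. That an unlikely event can determine the equilibrium is known from Holmberg [8]. There, with general supply functions and a price cap, capacity constraints binding with positive probability single out one symmetric equilibrium. To our knowledge, these works do not determine which equilibria can be selected as the rare event varies.

In game theory, Fudenberg, Kreps and Levine [4] showed that pure Nash equilibria are limits of strict equilibria of nearby games; see also [12]. Our main theorem is in that spirit. Those results, however, use rich classes of perturbations of payoffs or beliefs. Here the costs, the network and the rules are fixed and commonly known, and only the demand distribution is changed.

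## 2 The market model and its deterministic solutions

Throughout, the network is connected, has no parallel lines and has $N\ge3$ nodes, and $\gamma_i,\delta_i>0$. We put
$$u_i:=2\beta_i,\qquad b_i:=1/u_i,\qquad r_i:=\sum_{j\ne i}b_j,\qquad c_i:=2\delta_i,$$
and write $x=(\alpha,u)$ for the bids. The marginal bid of generator $i$ is $\alpha_i+u_iq_i$.

All minimizers of the ISO's problem have the same component $q$, denoted by $q^d(x)$. This remains true if a single bid coefficient is zero. Indeed, if $u_i=0<\alpha_i$, strict convexity determines $q_j$ for $j\ne i$, and the optimal value then determines $q_i$. As $G(d)$ is compact, $q^d$ is continuous at all these bids. So is the profit
$$\Pi_i^d(x):=(\alpha_i-\gamma_i)q_i^d(x)+(u_i-\delta_i)q_i^d(x)^2 .$$

We fix a nominal demand $\bar d\ge0$ with total $D>0$. Except in Theorem 4.3, we assume that
$$\text{all components of }\hat q\text{ and }\hat y\text{ exceed }D.\tag{A}$$
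Suppose that $d\ge0$ has a total $D'$ smaller than all capacities. Then the ISO simply minimizes over the simplex $\{q\ge0\mid\sum_iq_i=D'\}$. This is because feasibility implies $\sum_i q_i\ge D'$, the costs are increasing, and every point of the simplex can be routed along a spanning tree with flows of size at most $D'$.

A solution for the deterministic demand $\bar d$ is called *interior* if all generators produce. For $u>0$, define $p(u),q(u),\mu(u),\alpha(u)$ by
$$q_i=r_i\mu_i,\qquad \mu_i=p-\gamma_i-c_iq_i,\qquad \sum_iq_i=D,\qquad \alpha_i=p-u_iq_i.\tag{1}$$
This system has a unique solution, smooth in $u$, because $q_i=(p-\gamma_i)/(c_i+1/r_i)$. Let
$$U:=\{u>0\mid q(u)>0,\ \alpha(u)>0\},\qquad x(u):=(\alpha(u),u).$$

**Lemma 2.1** *The interior solutions are exactly the points $x(u)$, $u\in U$.*

**Proof.** Given the bids of the rivals of $i$, put
$$L_i(t):=\frac{1}{r_i}\Big(D-t+\sum_{j\ne i}b_j\alpha_j\Big),\qquad R_i(t):=tL_i(t)-\gamma_it-\delta_it^2 .$$
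The function $R_i$ is a strictly concave quadratic. If $i$ produces $q_i>0$ at the marginal bid $\pi$, then $q_j\ge b_j(\pi-\alpha_j)$ for $j\ne i$, with equality if $q_j>0$. Summation gives $\pi\le L_i(q_i)$. Hence, for every bid of $i$,
$$\Pi_i^{\bar d}(x)\le R_i\big(q_i^{\bar d}(x)\big),\quad\text{with equality if all generators produce.}\tag{2}$$
If all generators produce, $i$ can move $q_i$ in both directions by changing $\alpha_i$. Such an $x$ is therefore a solution if and only if $R_i'(q_i)=0$ for all $i$. With $p$ the common price, $R_i'(q_i)=p-q_i/r_i-\gamma_i-c_iq_i$, which leads to (1). ∎

With $F_i(u):=u_i-c_i-1/r_i$, system (1) yields
$$\alpha_i(u)-\gamma_i=-F_i(u)\,q_i(u).\tag{3}$$
The equations in Theorem 1.1 are $F(u)=0$. The following facts are standard (compare [2]). We include the short proof.

**Lemma 2.2** *$F$ has exactly one positive zero $u^*$, and $\nabla F(u^*)$ is nonsingular.*

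**Proof.** The function $1/r_i$ is nondecreasing and positively homogeneous in $u$. Thus $u\mapsto(c_i+1/r_i)_i$ maps the box $\prod_i[c_i,2\max_jc_j]$ into itself, and it has a fixed point.

Suppose that $u,u'$ are zeros with $\lambda:=\max_iu_i/u_i'>1$. Then $u_i\le c_i+\lambda/r_i(u')<\lambda u_i'$ for all $i$, a contradiction. This proves uniqueness.

Finally, $\nabla F(u^*)$ has nonpositive off-diagonal entries, and $\nabla F(u^*)u^*=c>0$ by Euler's identity. So $\nabla F(u^*)[\operatorname{diag}u^*]$ is strictly diagonally dominant. ∎

## 3 On the perturbation of the continuum by rare scenarios

At $x(u)$, generator $i$ may rotate its marginal bid about the point $(q_i(u),p(u))$ without changing its nominal profit. Rare scenarios decide between these rotations.

**Definition 3.1** A scenario $d$ is *non-pivotal* if for each $i$ there is some $(q,y)\in G(d)$ with $q_i=0$. It is *regular* at $\bar u\in U$ if $q^d$ is smooth near $x(\bar u)$. For $u\in U$, let $v_i^d(s;u)$ be the profit of $i$ in scenario $d$ when its bid in $x(u)$ is replaced by
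$$\big(p(u)-s\,q_i(u),\ s\big),\qquad s\in I_i(u):=[0,\,p(u)/q_i(u)].$$
If $d$ is regular at $u$, we put $\varphi_i^d(u):=\partial_sv_i^d(u_i;u)$. For a finitely supported measure $Q$, the corresponding weighted sums are denoted by $\Pi_i^Q$, $v_i^Q$ and $\varphi^Q$.

Given a probability measure $Q$, let $P_\varepsilon$ be the distribution under which the demand equals $\bar d$ with probability $1-\varepsilon$ and is drawn from $Q$ otherwise.

**Proposition 3.2** *Let $Q$ be supported on finitely many scenarios that are regular at $\bar u\in U$. Assume that*

*(i) $\varphi^Q(\bar u)=0$ and $\nabla\varphi^Q(\bar u)$ is nonsingular;*

*(ii) $\partial_s^2v_i^Q(\bar u_i;\bar u)<0$ for all $i$.*

*Then there is a neighborhood $W$ of $\bar x:=x(\bar u)$ such that, for all small $\varepsilon>0$, (SEPEC) with distribution $P_\varepsilon$ has exactly one local solution $x^\varepsilon$ in $W$. It satisfies $x^\varepsilon=\bar x+O(\varepsilon)$. It is a strict solution if, in addition,*

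*(iii) the scenarios of $Q$ are non-pivotal, and for each $i$ the only maximizer of $v_i^Q(\cdot\,;\bar u)$ on $I_i(\bar u)$ is $\bar u_i$.*

**Proof.** Write $\bar p=p(\bar u)$ and $\bar q=q(\bar u)$. Near $\bar x$, and with its rivals fixed, we describe the bid of $i$ by its nominal output $t$ and its slope $s$. The bid is then $(L_i(t)-st,\,s)$. Let $\psi_i(t,s)$ be $\Pi_i^Q$ in these coordinates. By (2), the expected profit is
$$(1-\varepsilon)R_i(t)+\varepsilon\psi_i(t,s).\tag{4}$$
For $\varepsilon>0$, the first order conditions are
$$(1-\varepsilon)R_i'+\varepsilon\,\partial_t\psi_i=0,\qquad \partial_s\psi_i=0\qquad(i=1,\dots,N).\tag{5}$$

This system is smooth in $(x,\varepsilon)$ near $(\bar x,0)$. For $\varepsilon=0$ and fixed $u$, the first group of equations is affine in $\alpha$ and has the unique solution $\alpha(u)$. Its Jacobian with respect to $\alpha$ is therefore nonsingular. Substituting $\alpha(u)$ into the second group gives $\varphi^Q(u)=0$. By (i) and the Schur complement formula, $\bar x$ solves (5) for $\varepsilon=0$ with a nonsingular Jacobian. The implicit function theorem provides $W$ and a unique solution $x^\varepsilon=\bar x+O(\varepsilon)$ of (5) in $W$.

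The Hessian of (4) has the upper left entry $R_i''+O(\varepsilon)$ and the determinant $\varepsilon\,(R_i''\,\partial_s^2\psi_i+O(\varepsilon))$. By (ii), it is negative definite on a fixed rectangle around $(\bar q_i,\bar u_i)$ for all small $\varepsilon>0$. Hence $x_i^\varepsilon$ is the unique best reply within a fixed neighborhood of $\bar x_i$. This proves the first assertion.

Now assume (iii). Suppose that, along a sequence $\varepsilon\downarrow0$, some generator $i$ has a bid different from $x_i^\varepsilon$ that is at least as good. Let $\tilde x^\varepsilon$ be the resulting vector of bids, and let $M_\varepsilon$ be the maximum of $R_i$ for the rivals' bids in $x^\varepsilon$. By (5), $R_i'=O(\varepsilon)$ at $x^\varepsilon$, so that $\Pi_i^{\bar d}(x^\varepsilon)=M_\varepsilon-O(\varepsilon^2)$. Together with (2), this gives
$$0\le(1-\varepsilon)\big(M_\varepsilon-\Pi_i^{\bar d}(\tilde x^\varepsilon)\big)\le\varepsilon\big(\Pi_i^Q(\tilde x^\varepsilon)-\Pi_i^Q(x^\varepsilon)\big)+O(\varepsilon^2).\tag{6}$$

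In a non-pivotal scenario, the ISO's optimal value is bounded independently of the bid of $i$, and the revenue of $i$ is at most twice this value. So $\Pi_i^Q(\tilde x^\varepsilon)$ is bounded above, and (6) shows that $\Pi_i^{\bar d}(\tilde x^\varepsilon)\to\Pi_i^{\bar d}(\bar x)$. By (2) and the strong concavity of $R_i$, the nominal output of $i$ tends to $\bar q_i>0$. Its nominal price then tends to $\bar p$. Consequently, the deviating bids are bounded, and each cluster point has the form $(\bar p-s\bar q_i,s)$ with $s\in I_i(\bar u)$.

Dividing (6) by $\varepsilon$ and using continuity, we get $v_i^Q(s;\bar u)\ge v_i^Q(\bar u_i;\bar u)$. By (iii), $s=\bar u_i$. Thus the deviating bids converge to $\bar x_i$, which contradicts the local uniqueness of the best reply. ∎

**Remark 3.3** Assumption (i) was used only to solve (5). Under (ii) and (iii), any solutions of (5) that converge to $\bar x$ as $\varepsilon\downarrow0$ are strict solutions for small $\varepsilon$.

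## 4 Application to the selection of equilibria

### 4.1 Construction of scenarios

**Lemma 4.1** *For each of the following sets $X$, there is a scenario in which the dispatch minimizes the bid costs over $X$, whatever the bids. Components of $q$ that are not mentioned are zero.*

*(a) $X=\{q\ge0\mid q_i+q_j=D'\}$, where $\{i,j\}$ is a line and $0<D'\le D$.*

*(b) $X=\{q\ge0\mid q_i\le a,\ q_i+q_j+q_k=a+D'\}$, where $\{i,j\}$ and $\{j,k\}$ are different lines, $a,D'>0$ and $a+D'\le D$.*

*(c) $X=\{q\mid q_i=a\}$, where $0<a\le D$.*

*The scenarios in (a) and (b) are non-pivotal.*

**Proof.** Let $S$ be the set of nodes mentioned. Let the flow $y^\circ$ saturate all lines between $S$ and its complement in the direction of $S$. In case (b), let it also saturate the lines from $i$ to $\{j,k\}$ in that direction. On all other lines let it vanish. Choose $q^\circ\in X$, with $q_i^\circ=a$ in case (b), and put $d:=q^\circ+By^\circ$.

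The flow $y^\circ$ maximizes the net inflow into $S$. Summing the demand constraints over $S$ thus gives $\sum_Sq_l\ge\sum_Sq_l^\circ$ on $G(d)$. In case (b), the same argument for $\{j,k\}$ gives $q_j+q_k\ge D'$. Hence every feasible $q$ dominates a point of $X$ componentwise.

Conversely, every $q\in X$ is feasible. In case (a), send $q_i-q_i^\circ$ from $i$ to $j$. In case (b), reduce the flow from $i$ to $j$ by $a-q_i$ and send $q_k^\circ-q_k$ from $j$ to $k$. By (A), these flows are admissible.

Since the costs are increasing, the first assertion follows. In cases (a) and (b), each component of $q$ vanishes at some point of $X$, which gives the second. ∎

We denote the scenarios in (a) and (b) by $E(i,j;D')$ and $T(i,j,k;a,D')$, and compute the associated functions $v_i$.

Suppose that the generators of a set $S\ni i$ share the total $\sum_Sq_l(u)+z$ at a common price, where $|z|<\min_lq_l(u)$. Put $r:=\sum_{l\in S\setminus\{i\}}b_l$ and $\theta:=1/(1+rs)$. After rotating its bid to the slope $s$, generator $i$ produces $q_i(u)+z\theta$ at the price $p(u)+sz\theta$. All outputs in $S$ stay positive for every $s\ge0$. The derivatives of the output and the price with respect to $s$ are $-rz\theta^2$ and $z\theta^2$. Using $q_i=r_i\mu_i$, we obtain
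$$\partial_sv_i(s;u)=z\theta^2\big[\mu_i(r_i-r)-z+z(2+c_ir)\theta\big].\tag{7}$$
This applies to $E(i,j;D')$ with $S=\{i,j\}$, and such a scenario is regular.

Next fix $\bar u\in U$, and consider $T=T(i,j,k;a,D')$ with $a<\bar q_i$ and $D'=\bar q_j+\bar q_k$. At $x(\bar u)$, the marginal bid of $i$ at the output $a$ is below the price $\bar p$ of $j$ and $k$. So $q_i=a$ for all nearby bids. The scenario is therefore regular, and for $u$ near $\bar u$,
$$\varphi^T(u)=a\big(a-q_i(u)\big)e_i+\varphi^{E(j,k;D')}(u),\tag{8}$$
where $e_i$ is the $i$-th unit vector. At $u=\bar u$, no rotation of a single bid changes the dispatch $(a,\bar q_j,\bar q_k)$. Hence, on the whole intervals of rotation,
$$\partial_sv_i^T(s;\bar u)=-a(\bar q_i-a),\qquad\partial_sv_l^T(s;\bar u)=0\quad(l\ne i).\tag{9}$$
For the scenario in (c), relation (9) holds too, and (8) holds without its last term.

### 4.2 Selection of an arbitrary interior solution

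**Theorem 4.2** *Assume (A), and let $\bar x$ be any interior solution for the demand $\bar d$. Then there exist a probability measure $Q$ on at most $3N-1$ scenarios in $\mathbb R^N$ and a neighborhood $W$ of $\bar x$ with the following properties. For all small $\varepsilon>0$, (SEPEC) with distribution $P_\varepsilon$ has exactly one local solution $x^\varepsilon$ in $W$, and $x^\varepsilon=\bar x+O(\varepsilon)$. If the network is not a star, then $x^\varepsilon$ is a strict (global) solution.*

**Proof.** Let $\bar x=x(\bar u)$. Scenarios of type (a) will make all generators prefer steeper bids, and scenarios of type (b) will offset this preference for each generator separately. The main work is to obtain the nonsingularity in Proposition 3.2(i).

*Step 1: the kernel of $\nabla q(\bar u)$.* Since $\sum_iq_i(u)=D$, there is some $h\ne0$ with $\nabla q(\bar u)h=0$. Let a dot denote the derivative at $\bar u$ in the direction $h$. From (1),
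$$\dot\mu_i=\dot p,\qquad \dot r_i/r_i=-\dot\mu_i/\mu_i.\tag{10}$$
The linear map $b\mapsto r$ is invertible, so $\dot p$ determines $h$. Hence the kernel is the line $\mathbb Rh$. As the rows of $\nabla q(\bar u)$ sum to zero, any $N-1$ of them have this same kernel.

*Step 2: scenarios that detect $h$.* Fix a spanning tree. For each of its lines $f=\{i,j\}$, let $E_f:=E(i,j;\bar q_i+\bar q_j+z)$ with a small $z>0$. Because $\dot q=0$, formula (7) gives
$$\dot\varphi_i^{E_f}=z\dot A_{ij}+z^2\dot H_{ij},$$
where, with $\theta_{ij}:=b_i/(b_i+b_j)$,
$$A_{ij}:=\theta_{ij}^2\,\mu_i\sum_{l\ne i,j}b_l,\qquad H_{ij}:=\theta_{ij}^2\big((2+c_ib_j)\theta_{ij}-1\big).$$

We claim that the numbers $\dot A_{ij},\dot H_{ij}$, taken over both orientations of all tree lines, are not all zero. Suppose that they are. We have $A_{ij}/A_{ji}=b_i^2\mu_i/(b_j^2\mu_j)$, and the tree is connected. So the logarithmic derivative of $b_i^2\mu_i$ is the same for all $i$. Put $\ell_i:=\dot b_i/b_i$ and $\bar\ell:=\sum_ib_i\ell_i/\sum_ib_i$. By (10), this logarithmic derivative equals
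$$2\ell_i-\frac{\dot r_i}{r_i}=\bar\ell+\Big(2+\frac{b_i}{r_i}\Big)(\ell_i-\bar\ell).$$
Thus all differences $\ell_i-\bar\ell$ have the same sign. Their weighted sum is zero, so they all vanish. Since $h\ne0$, we have $\bar\ell\ne0$. But then $\dot\theta_{ij}=0$ and $\dot H_{ij}=\theta_{ij}^3c_ib_j\bar\ell\ne0$. This contradiction proves the claim.

It follows that, for all small $z>0$, some vector $\dot\varphi^{E_f}$ is nonzero. Fix such a $z$ that also satisfies $z<\min_l\bar q_l$ and $z<\mu_i\sum_{l\ne i,j}b_l$ at $\bar u$, for both ends $i$ of every tree line $\{i,j\}$. Choose weights $\omega_f>0$ such that
$$g:=\sum_f\omega_f\dot\varphi^{E_f}\ne0,$$
and choose an index $m$ with $g_m\ne0$.

Put $w_i(s):=\sum_f\omega_fv_i^{E_f}(s;\bar u)$. In (7), $\theta$ is positive and has a negative derivative. Every node lies on a tree line, so the choice of $z$ gives
$$w_i'>0,\qquad w_i''<0\qquad\text{on }I_i(\bar u).\tag{11}$$

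*Step 3: balancing.* Suppose that the network is not a star. Then every node $i$ has a neighbor $j$ with a further neighbor $k\ne i$. For each $i$, choose such $j,k$ and add the two scenarios $T(i,j,k;a,\bar q_j+\bar q_k)$ with $a=\bar q_i/3$ and $a=2\bar q_i/3$. Give them the weights $\nu_i-\tau_i$ and $\nu_i+\tau_i$, respectively, where
$$\nu_i:=\frac{9\,w_i'(\bar u_i)}{4\bar q_i^2}>0,\qquad|\tau_i|<\nu_i .$$
Together with the weights $\omega_f$, this defines a positive measure $Q_\tau$ on at most $3N-1$ scenarios.

Both values of $a$ give $a(\bar q_i-a)=2\bar q_i^2/9$. By (9),
$$v_i^{Q_\tau}(s;\bar u)=w_i(s)-w_i'(\bar u_i)\,s+\text{const}.$$
In view of (11) and Lemma 4.1, conditions (ii) and (iii) hold for every admissible $\tau$, and $\varphi^{Q_\tau}(\bar u)=0$.

*Step 4: nonsingularity.* Let $J(\tau):=\nabla\varphi^{Q_\tau}(\bar u)$. The last term in (8) does not depend on $a$, so
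$$J(\tau)=J(0)-\big[\operatorname{diag}(\tau_i\bar q_i/3)\big]\nabla q(\bar u).$$
By (7), that last term has the factor $\bar q_j+\bar q_k-q_j(u)-q_k(u)$, which vanishes at $\bar u$ together with its derivative along $h$. Hence the functions (8) have zero derivative along $h$, and $J(0)h=g$.

Consider the coefficient of the monomial $\prod_{i\ne m}\tau_i$ in the polynomial $\det J(\tau)$. It is a nonzero multiple of the determinant whose rows are $\nabla q_i(\bar u)$, $i\ne m$, and the $m$-th row of $J(0)$. The former rows have the kernel $\mathbb Rh$, and the latter takes the value $g_m\ne0$ at $h$. So this coefficient is nonzero, and $\det J(\tau)\neq0$ for some admissible $\tau$. We normalize $Q_\tau$ and apply Proposition 3.2.

If the network is a star, we use the scenarios of Lemma 4.1(c) for its center, with the same values of $a$. Conditions (i) and (ii) follow as before, and they give the assertion on local solutions. ∎

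For $\varepsilon=0$, the set $W$ contains an $N$-dimensional manifold of solutions. The perturbation reduces it to a single point at the prescribed location. We make no claim about solutions outside $W$, and we leave open whether the global statement holds on stars.

### 4.3 An error bound and its sharpness

Call a demand $d$ *uncongested at $x$* if the ISO's problem has a minimizer at which all bounds on $q$ and $y$ are inactive. The optimality conditions then show that all marginal bids coincide and that $\sum_iq_i=\sum_id_i$. This persists under small changes of $x$ and $d$. Let $\mathcal D(x)$ be the open set of these demands, and put
$$\rho(x,P):=P\big(d\notin\mathcal D(x)\big),\qquad\sigma^2(x,P):=\min_{t\in\mathbb R}\int_{\mathcal D(x)}\Big(\sum_id_i-t\Big)^2dP .$$

**Theorem 4.3** *Let the capacities be arbitrary. For every compact set $\mathcal K\subset(0,\infty)^{2N}$ there is a constant $C$ such that, for every distribution $P$ and every local solution $x\in\mathcal K$ of (SEPEC),*
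$$\sigma^2(x,P)\,\|x-(\gamma,u^*)\|\le C\rho(x,P).$$

**Proof.** Let $q,q'$ be the dispatches for bids $x,x'$ and the same demand. Adding the two variational inequalities yields
$$\sum_ju_j(q_j'-q_j)^2\le-\sum_j\big(\alpha_j'-\alpha_j+(u_j'-u_j)q_j'\big)(q_j'-q_j).\tag{12}$$
Since $0\le q'\le\hat q$, dispatches and profits are Lipschitz continuous near $\mathcal K$, uniformly in $d$.

Suppose that $i$ shares a fixed total, at a common price, with rivals whose coefficients $b_j$ sum to $r$. Then $\nabla_{(\alpha_i,u_i)}q_i=-r(1,q_i)/(1+ru_i)$, and hence
$$\nabla_{(\alpha_i,u_i)}\Pi_i^d=\frac{q_i-r\big(\alpha_i-\gamma_i+(u_i-c_i)q_i\big)}{1+ru_i}\,(1,q_i).\tag{13}$$
On $\mathcal D:=\mathcal D(x)$ this holds with $r=r_i$, and the numerator equals $-r_i(\alpha_i-\gamma_i+F_i(u)q_i)$.

We test local optimality with both signs of each coordinate direction. The demands outside $\mathcal D$ contribute $O(\rho)$ to the difference quotients. By dominated convergence,
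$$\int_{\mathcal D}\big(\alpha_i-\gamma_i+F_i(u)q_i\big)(1,q_i)\,dP=O(\rho),\tag{14}$$
with constants independent of $P$ and of $x\in\mathcal K$.

We may assume $P(\mathcal D)>0$. On $\mathcal D$, the output $q_i$ is an affine function of the total demand with slope $b_i/\sum_jb_j$. Multiply the first equation in (14) by the conditional mean of $q_i$ on $\mathcal D$ and subtract it from the second. This gives $\sigma^2F_i(u)=O(\rho)$.

Next multiply the first equation by $\sigma^2/P(\mathcal D)$, which is at most $(\sum_j\hat q_j)^2$. This gives $\sigma^2(\alpha_i-\gamma_i)=O(\rho)$. Finally, Lemma 2.2 and compactness imply $\|u-u^*\|=O(\|F(u)\|)$ on $\mathcal K$. ∎

The case $\rho=0$ is Theorem 1.1. More generally, local solutions in $\mathcal K$ converge to $(\gamma,u^*)$ whenever $\rho/\sigma^2\to0$. A single congested scenario suffices to attain the order of the bound.

**Proposition 4.4** *Assume (A) and $u^*\in U$. Let $d$ be non-pivotal and regular at $u^*$, with $\varphi^d(u^*)\ne0$. Fix $0<z<\min_iq_i(u^*)$, and let $Q_\eta$ give the weight $\eta$ to $d$ and the weight $1-\eta$ to $d':=(1-z/D)\bar d$. Then there is $C_0>0$ such that, for every small $\eta>0$, the distributions $P_\varepsilon$ built from $Q_\eta$ admit strict solutions $x^\varepsilon$ for small $\varepsilon>0$, with*
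$$\lim_{\varepsilon\downarrow0}\|x^\varepsilon-(\gamma,u^*)\|\ge C_0\eta,\qquad\limsup_{\varepsilon\downarrow0}\frac{\rho(x^\varepsilon,P_\varepsilon)}{\sigma^2(x^\varepsilon,P_\varepsilon)}\le\frac{\eta}{(1-\eta)z^2}.$$

**Proof.** Formula (7), with $S$ the set of all nodes, gives
$$\partial_sv_i^{d'}(s;u)=-z^2\theta^3r_i\,(s-c_i-1/r_i).$$
By Lemma 2.2, $Q_0$ satisfies (i)–(iii) at $u^*$. The implicit function theorem yields zeros $u(\eta)$ of $\varphi^{Q_\eta}$ with $u(0)=u^*$ and
$$u'(0)=-\nabla\varphi^{d'}(u^*)^{-1}\varphi^d(u^*)\ne0 .$$
Conditions (i) and (ii) persist for small $\eta$, and $v_i^{Q_\eta}(\cdot\,;u(\eta))$ is strictly concave on a fixed interval around $u_i^*$. By continuity, its maximizers on $I_i(u(\eta))$ lie in this interval for small $\eta$. So (iii) persists too, and Proposition 3.2 gives the first inequality.

The demands $\bar d$ and $d'$ are uncongested at $x^\varepsilon$. Hence $\rho\le\varepsilon\eta$ and $\sigma^2\ge\varepsilon(1-\varepsilon)(1-\eta)z^2$, which gives the second inequality. ∎

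Here $d$ may be nonnegative. On the path 1–2–3, let the first line have a capacity $\hat y_1>D$. Take $d=(0,M,0)$ with $M$ large, and let all other capacities exceed $M$. Near $x(u^*)$, generator 1 produces $\hat y_1$ and the other two share the remainder. This scenario is regular and non-pivotal, and $\varphi_1^d(u^*)=\hat y_1(\hat y_1-q_1(u^*))>0$.

### 4.4 A restriction for nonnegative demands

Nonnegative demands can thus move the selected point. In the presence of uncongested noise, they cannot move it everywhere.

**Proposition 4.5** *Assume (A). Let $x^n$ be local solutions for distributions $P_n$ on $\mathbb R_+^N$ with $\sigma^2(x^n,P_n)>0$, and let $x^n\to x(\bar u)$ with $\bar u\in U$. Then $\alpha_k(\bar u)\le\gamma_k$ for some $k$ that maximizes $\alpha_k(\bar u)$. In particular, the limit cannot have $\beta=\delta$.*

**Proof.** Passing to a subsequence, we may assume that $\alpha_k^n=\max_j\alpha_j^n$ for a fixed $k$. Suppose that $\alpha_k(\bar u)>\gamma_k$. Fix a large $n$ and drop the index. By (3), we have $F_k(u)<0$ and $\alpha_k>\gamma_k$, and the numbers
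$$q^\circ:=-\frac{\alpha_k-\gamma_k}{F_k(u)},\qquad p^\circ:=\alpha_k+u_kq^\circ,\qquad D^\circ:=\sum_jb_j(p^\circ-\alpha_j)$$
are close to $q_k(\bar u)$, $p(\bar u)$ and $D$. In particular, $0<q^\circ\le D^\circ$, and $D^\circ$ is smaller than all capacities.

Let $d\ge0$, and let $\lambda\ge0$ be multipliers of the demand constraints. If $q_j>0$, then $\lambda_j\ge\alpha_j+u_jq_j$, with equality if also $q_j<\hat q_j$. Every line leaving a sublevel set $S$ of $\lambda$ is saturated outwards. So the production in $S$ is the sum of the demand in $S$, the capacities of these lines and the slacks in $S$. We use this twice.

First, the set $\{j\mid\lambda_j=0\}$ contains all nodes with slack and produces nothing. Hence there is no slack, and $\sum_jq_j=\sum_jd_j$. This holds for all positive bids.

Second, if $0<q_k<q^\circ$, then $\lambda_k<p^\circ$, so the set $\{j\mid\lambda_j\le\lambda_k\}$ produces at most $D^\circ$. No line can leave it, and it therefore contains all nodes. Thus the total demand is at most $D^\circ$, and the ISO minimizes over a simplex. Since $\alpha_k$ is maximal and $q_k>0$, all generators produce. Hence $d$ is uncongested.

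Now let $k$ bid $(\alpha_k-tq^\circ,\,u_k+t)$ with $t\downarrow0$, and let $\Delta$ be the change of its output. The total output does not change. So (12) and the Cauchy–Schwarz inequality give
$$(u_k+1/r_k)\Delta^2\le-t(q_k+\Delta-q^\circ)\Delta .$$
Every cluster point of $\Delta/t$ therefore has the form $-\kappa(q_k-q^\circ)$ with $0\le\kappa\le\kappa_0:=r_k/(1+r_ku_k)$. For uncongested $d$, we have $\kappa=\kappa_0$. The corresponding cluster point of the difference quotients of the profit is
$$(q_k-q^\circ)\big[q_k-\kappa\big(\alpha_k-\gamma_k+(2u_k-c_k)q_k\big)\big].\tag{15}$$

The bracket is affine in $\kappa$. It equals $q_k$ at $\kappa=0$ and $-\kappa_0F_k(u)(q_k-q^\circ)$ at $\kappa=\kappa_0$. So (15) is positive if $q_k>q^\circ$. It is also positive if $0<q_k<q^\circ$, because then $\kappa=\kappa_0$. It is nonnegative if $q_k\in\{0,q^\circ\}$.

Since $\sigma^2>0$, we have $q_k\notin\{0,q^\circ\}$ with positive probability. The difference quotients are bounded, so Fatou's lemma shows that the deviation is profitable for small $t$. This is a contradiction.

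The last assertion holds because $\bar u=c$ implies $\alpha_i(\bar u)-\gamma_i=\mu_i(\bar u)>0$ for all $i$. ∎

### 4.5 Explicit solutions for a triangle

Consider three identical generators with cost coefficients $\gamma,\delta$ on a triangle. Let $D=3$, let all lines have the capacity $\hat y>3$, and let $\hat q_i>3$. By (1), the symmetric interior solutions are
$$q_i=1,\qquad\alpha=\gamma+2\delta-\beta,\qquad p=\gamma+2\delta+\beta\qquad(0<\beta<\gamma+2\delta).$$
Their prices fill the open interval between the competitive price $\gamma+2\delta$ and twice that price. Theorem 1.1 singles out $\beta=2\delta$.

For $a,z\in(0,\frac12]$, let $Q$ be uniform on the three scenarios $T(i,j,k;a,2+z)$. In each of them, one node has the demand $a-2\hat y$ and the other two have the demand $t+\hat y$, where $t:=1+z/2$. At a symmetric solution, the cap $a$ stays binding under every rotation. With $b=1/(2\beta)$ and $\theta=1/(1+bs)$, the computations of Section 4.1 give
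$$3\,\partial_sv_i^Q=2z\theta^2\big[\tfrac12-z+2z(1+\delta b)\theta\big]-a(1-a).$$
This expression has a negative derivative in $s$. It vanishes at $s=2\beta$ exactly if
$$\frac\delta\beta=\frac{4a(1-a)-z}{z^2}.\tag{16}$$
Thus (ii) and (iii) hold whenever (16) does. The right-hand side of (16) takes every positive value as $a$ and $z$ vary.

For symmetric bids, put $\ell(q):=b(\alpha-\gamma)+(1-\delta/\beta)q$. By (13), the first order conditions for $P_\varepsilon$ read
$$(1-\varepsilon)\big(1-2\ell(1)\big)(1,1)+\varepsilon\big(t-\ell(t)\big)(1,t)+\varepsilon a\,(1,a)=0 .$$
Their solution is
$$\ell(t)=t-\frac{a(1-a)}{t-1},\qquad\ell(1)=\frac12+\frac{\varepsilon\,a(t-a)}{2(1-\varepsilon)(t-1)} .$$
As $\varepsilon\downarrow0$, the corresponding bids converge to the symmetric solution determined by (16). If this solution has $0<\beta<\gamma+2\delta$, they are strict solutions for small $\varepsilon$ by Remark 3.3. Three rare scenarios therefore suffice to select any price in the interval above.

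For instance, $a=\frac14$ and $z=\frac12$ give
$$\alpha^\varepsilon=\gamma+\delta\,\frac{1+4\varepsilon}{1+\varepsilon},\qquad\beta^\varepsilon=\delta\,\frac{1-\varepsilon}{1+\varepsilon}.$$
In the limit, the generators choose the quadratic coefficient $\beta=\delta$ that is imposed in [7]. The nominal price tends to $\gamma+3\delta$, whereas uncongested noise leads to $\gamma+4\delta$.
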